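# Orthogonal and Sparse Representations for Fixed-Horizon Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning with approximate linear features when the learner cannot choose where to sample, as in contextual bandits and episodic Markov decision processes. The horizon is a constant, and the initial states are arbitrary but fixed in advance. For general $D$-dimensional features, a uniform approximation error $\varepsilon$ is amplified by a factor $\sqrt D$ at every step. We show that this essentially does not happen for Legendre or Fourier features on a downward closed index set in fixed dimension. Nor does it happen for bounded features of fixed sparsity with polynomially bounded weights. If the optimal action values are $\varepsilon$-close to linear, our algorithm `OB-Span` has expected regret $O(T^\gamma(\sqrt{DT}+\varepsilon T))$ for any prescribed $\gamma>0$, with no assumption on the transitions. For action values of integer mixed smoothness $s$, the minimax regret is therefore $T^{\frac{s+1}{2s+1}+o(1)}$ in every fixed dimension. The main tool extends the greedy graph spanner to sparse vectors arriving in any order.

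## 1 Introduction

In a continuous armed bandit, a learner repeatedly picks a point of $[-1,1]^d$ and observes a noisy value of a smooth reward. The paper *Orthogonal function representations for continuous armed bandits* (Anonymous) expands the reward in $D$ Legendre or Fourier functions and treats the truncation error $\varepsilon$ as misspecification. Its algorithm `OB-PE` inherits from Lattimore et al. (2020) the bound

$$\widetilde O\big(\sqrt{DT}+\varepsilon\sqrt D\,T\big).\tag{1}$$

Its Appendix E.2 identifies the second $\sqrt D$ as the obstacle to optimal rates and asks whether it can be avoided. This factor matters even more when the problem has a state, because errors propagate and it is paid once per step.

Two ways of avoiding it are familiar.

1. **Choosing the sample points.** Well-spread points allow stable reconstruction. A learner cannot place such points when the environment supplies the states.
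2. **Splitting the domain.** Local polynomials on small cubes work with any points, but give an exponent that deteriorates with $d$. They give up a main attraction of orthogonal bases, which is that prior knowledge can be used to discard most basis functions.

We show that neither is needed. Feature vectors of fixed sparsity may arrive in any order, and all but roughly $D$ of them are still close to combinations of *earlier* ones with small $\ell_1$ coefficients (Theorem 1). Orthogonal feature maps inherit this property (Theorem 2). For a fixed horizon, it yields near-optimal regret when only the optimal action values are well represented (Theorems 5–7).

### 1.1 Related works

Du et al. (2020) and Lattimore et al. (2020) show that the factor $\sqrt D$ is unavoidable for general features. When only the optimal action values are linear, Weisz et al. (2021) prove exponential lower bounds. Their upper bound for horizon $H$ uses a simulator and order $D^{H+1}$ queries.

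Domain splitting is used by Liu et al. (2021) for bandits, and by Maran et al. (2024b) and Hu & Simchi-Levi (2026) for reinforcement learning. Maran et al. (2024a) use Legendre features under smoothness of the Bellman operator. Maran & Szepesvári (2026) obtain polylogarithmic amplification for product kernels with i.i.d. samples, and use domain splitting in the online case.

The closest mathematical work is Dai & Prymak (2026), which constructs almost linear norming sets for hyperbolic crosses on the torus. They group frequencies into boundedly many partitions, as we do in proving Theorem 2. Their analysis of these partitions needs commuting averaging operators and uniformly random points. We have neither. For differences of two coordinate vectors, Theorem 1 follows from the greedy spanner bound of Althöfer et al. (1993).

## 2 Preliminaries

An episode has $H$ steps. At step $h$, in state $u$, the learner picks an action $x$. A reward and a next state are then drawn from an unknown law depending on $h$ and $z=(u,x)$. Mean rewards lie in $[0,1]$, and the reward noise is $1$-subgaussian. The initial states of the $T\ge3$ episodes are arbitrary, but fixed before learning starts.

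Let $Q_h^*$ and $V_h^*$ be the optimal value functions, with $V_{H+1}^*=0$. The expected regret is

$$R_T=\sum_t V_1^*(u_{t,1})-\mathbb E\sum_{t,h}r_{t,h}=\mathbb E\sum_{t,h}\big(V_h^*(u_{t,h})-Q_h^*(z_{t,h})\big).$$

We call the last difference the *gap* of the action. The case $H=1$ is a contextual bandit. With a single state as well, it is the problem of Anonymous.

## 3 Orthogonal functions and their properties

### 3.1 Multi-dimensional feature maps

Let $\varphi_0,\varphi_1,\dots$ be the Legendre polynomials, or the Fourier system $1,\sin\pi t,\cos\pi t,\sin 2\pi t,\dots$. We normalize them for the uniform probability on $[-1,1]$.

A finite nonempty set $\Lambda\subset\mathbb N_0^d$ is a *lower set* if it is closed under decreasing any coordinate. It defines the feature map

$$\boldsymbol\varphi_\Lambda(z)=\Big(\prod_{i=1}^d\varphi_{\nu_i}(z_i)\Big)_{\nu\in\Lambda}.$$

We write $\operatorname{err}_\Lambda(f)$ for the uniform distance on $[-1,1]^d$ from $f$ to the span of these functions.

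### 3.2 Spanning properties

**Definition 1.** A vector $a$ is *$(\kappa,\zeta)$-spanned* by a family $(a_y)$ if there are coefficients $c_y$ with

$$\sum_y|c_y|\le\kappa,\qquad \Big\|a-\sum_yc_ya_y\Big\|_1\le\zeta .$$

The *$(\kappa,\zeta)$-length* of a feature map is the maximal length of a sequence of its values in which no term is spanned by its predecessors.

This is an $\ell_1$ relative of the eluder dimension (Russo & Van Roy, 2013). We call a vector *$k$-sparse* if it has at most $k$ nonzero entries.

**Theorem 1.** *For every $k\ge1$ and $\gamma\in(0,1)$ there is $C$ with the following property. Let $N\ge\max\{C,D\}$ be an integer and $\kappa=\exp((\log\log N)^C)$. Every family of at least $DN^\gamma$ $k$-sparse vectors in $[-1,1]^D$ has a nonempty subfamily in which every member is $(\kappa,1/N)$-spanned by the other members.*

*Consequently, a $k$-sparse feature map into $[-1,1]^D$ has $(\kappa,1/N)$-length at most $DN^\gamma$.*

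The consequence follows by considering the member that arrives last. A small spanning set chosen in hindsight would not give it. For example, the scalars $(2\kappa)^{-n},\dots,(2\kappa)^{-1},1$ are all spanned by the last one, yet none is $(\kappa,0)$-spanned by its predecessors. In particular, the tolerance $1/N$ cannot be dropped. The proof is in Appendix B.

Orthogonal features are dense, but they are close to linear images of sparse ones.

**Theorem 2.** *For every $d$ and $\gamma\in(0,1)$ there is $C$ with the following property. If $T\ge C$ and $\Lambda$ is a lower set with $|\Lambda|\le T$, then $\boldsymbol\varphi_\Lambda$ has $(\kappa,1/T)$-length at most $|\Lambda|T^\gamma$, where $\kappa=\exp((\log\log T)^C)$.*

### 3.3 Decay properties

For an integer $s\ge1$, the class $\mathcal C^s_{\rm mix}$ consists of the functions on $[-1,1]^d$ with continuous derivatives $\partial^\nu f$ for all $\nu\in\{0,\dots,s\}^d$. Its norm is $\|f\|_{\rm mix}=\max_\nu\|\partial^\nu f\|_\infty$. The matching lower set is the hyperbolic cross

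$$\Lambda_n=\Big\{\nu:\prod_i(\nu_i+1)\le2^n\Big\},\qquad |\Lambda_n|\le2^n(1+n)^{d-1}.$$

**Lemma 3.** *For Legendre features and $n\ge1$, we have $\operatorname{err}_{\Lambda_n}(f)\le C_{s,d}\,n^{d-1}2^{-sn}\|f\|_{\rm mix}$.*

Estimates of this type are classical (Dũng et al., 2018).

## 4 Algorithms

In each state, `OB-Span` works with a finite set of candidate actions. We say that a point is spanned by other points when its feature vector is $(\kappa,\zeta)$-spanned by theirs. Set

$$L=\lceil\log_2T\rceil,\qquad \alpha_h=(50\kappa^2)^{H+1-h}\,C_0H\sqrt{\log T},$$

where $C_0\ge1$ is a large absolute constant. For each step $h$ and level $1\le\ell<L$, the algorithm stores the following, all initially empty:

- a list of *anchors* $y$, each with an estimate $q_y$ of $Q_h^*(y)$;
- $4^\ell$ *pools* of visited points, each point carrying a *sealed* label.

A label is read only when it is opened, and it is then discarded. Ties are broken by fixed rules that do not read labels.

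**Procedure** `Select`$(h,u)$. Let $A$ be the set of candidate actions and $\widehat Q\equiv0$. For $\ell=1,\dots,L$:

1. If $\ell=L$, stop with any $x\in A$. Otherwise, if some $(u,x)$ with $x\in A$ is not spanned by the anchors of $(h,\ell)$, stop with that $x$.
2. For each $x\in A$, set $\widehat Q(x)=\sum_yc_yq_y$, using its spanning coefficients.
3. Keep in $A$ the actions with $\widehat Q(x)\ge\max_A\widehat Q-4\alpha_h2^{-\ell}$.

On stopping, return $x$, $\ell$ and $\widehat V$, which is $\widehat Q(x)$ clipped to $[0,H]$.

**Algorithm 1** (`OB-Span`). In each episode:

1. Play all steps with `Select`, obtaining $z_h,\ell_h,\widehat V_h,r_h$.
2. Draw $h$ uniformly from $\{1,\dots,H\}$, and put $z=z_h$ and $\ell=\ell_h$. If $\ell=L$, do nothing more.
3. If some pool of $(h,\ell)$ does not span $z$, insert $z$ into one such pool. Its sealed label is $(Y,W)=(r_h+\widehat V_{h+1},2^{-\ell_{h+1}})$, or $(r_H,0)$ if $h=H$.
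4. Otherwise, make an *attempt*:
   - In each pool $j$, take coefficients $c$ spanning $z$. Open and remove item $i$ with probability $|c_i|/\kappa$, and no item with the remaining probability.
   - Set $X_j=\kappa\operatorname{sign}(c_i)Y$ and $W_j=W$ from the opened label. Both are zero if no item was opened.
   - If $4^{-\ell}\sum_jW_j\le2^{1-\ell}$, make $z$ an anchor with $q_z=4^{-\ell}\sum_jX_j$. Otherwise the attempt *fails*.

The levels follow Auer (2002), and the random opening is Maurey's sampling argument. Sealing prevents later visits from depending on noise that has not yet been used. Each spanning test is a linear program.

## 5 Main results

The proofs are in Appendix C. The algorithm never needs to know $\varepsilon$.

**Theorem 4.** *Let $\boldsymbol\varphi$ have $(\kappa,\zeta)$-length at most $m$, where $m,\kappa\ge1$. Suppose that for every $h$ there is $\theta_h$ with*

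$$\sup_z|Q_h^*(z)-\langle\theta_h,\boldsymbol\varphi(z)\rangle|\le\varepsilon,\qquad \zeta\|\theta_h\|_\infty\le\varepsilon .$$

*Suppose also that, at every step, each state has a candidate action of gap at most $\varepsilon$. Then, for an absolute constant $C$,*

$$R_T\le(C\kappa^2)^H\log T\,\big(\sqrt{mT}+\varepsilon T\big).$$

### 5.1 Regret bound for sparse features

**Theorem 5.** *Fix positive integers $k,H,b$ and $\gamma\in(0,1)$. Let every state have finitely many actions, and let $\boldsymbol\varphi$ be $k$-sparse with values in $[-1,1]^D$. Suppose that each $Q_h^*$ is uniformly within $\varepsilon$ of some $\langle\theta_h,\boldsymbol\varphi\rangle$ with $\|\theta_h\|_\infty\le T^b$. Then* `OB-Span` *achieves*

$$R_T\le C_{k,H,b,\gamma}\,T^\gamma\big(\sqrt{DT}+\varepsilon T\big).$$

The bound does not depend on the number of states or actions. It covers, for instance, tile coding with any $k$ overlapping tilings.

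### 5.2 Regret bounds for orthogonal features

Here states and actions range over cubes whose dimensions sum to $d$, so that $z\in[-1,1]^d$. The action dimension is at least one.

**Theorem 6.** *Fix $d,H$ and $\gamma\in(0,1)$. For every lower set $\Lambda$,* `OB-Span` *with Legendre or Fourier features $\boldsymbol\varphi_\Lambda$ achieves*

$$R_T\le C_{d,H,\gamma}\,T^\gamma\Big(\sqrt{|\Lambda|T}+T\max_h\operatorname{err}_\Lambda(Q_h^*)\Big).$$

Up to the factor $T^\gamma$, this removes the obstacle identified by Anonymous. It does so even when the environment controls the state.

**Theorem 7.** *Fix $s,d,H$ and $\bar B\ge1$. Over all processes with $\max_h\|Q_h^*\|_{\rm mix}\le\bar B$, the minimax regret is*

$$T^{\frac{s+1}{2s+1}+o(1)} .$$

*For each $\gamma>0$,* `OB-Span` *on a hyperbolic cross achieves $O\big(T^{\frac{s+1}{2s+1}+\gamma}\big)$.*

### 5.3 Comparison with state of the art

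The table gives guarantees on $\mathcal C^s_{\rm mix}$, omitting logarithms.

| Algorithm | Setting | Regret exponent |
|---|---|---|
| Liu et al. (2021) | bandit | $\frac{s+d}{2s+d}$ |
| `OB-PE` | bandit | $\frac{2s+d}{4s}$ |
| Bound (1) on a hyperbolic cross | bandit | $\frac{2s+1}{4s}$ |
| `OB-Span` | arbitrary transitions, fixed $H$ | $\frac{s+1}{2s+1}+\gamma$ |
| Lower bound | bandit, $d=1$ | $\frac{s+1}{2s+1}$ |

The first two rows need only isotropic smoothness $s$, which is a weaker assumption. Our constants are very large, and we make no claim about practical performance.

## 6 Conclusions

For sparse features and orthogonal features on lower sets, approximation error enters the regret with almost no amplification. With the dimension, sparsity and horizon fixed, learning under unknown transitions is then about as hard as a $D$-armed bandit.

**Future works.** We do not treat sparsity that grows with $T$, or initial states chosen in response to past rewards. Our dependence on $H$ is exponential. We leave open whether these restrictions can be removed.

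## A Index of the notations

These conventions apply to Appendix B, where $k$ and $\gamma$ are fixed and $N$ is large. Implied constants depend only on $k$ and $\gamma$.

| Notation | Meaning |
|---|---|
| $x,y$ | indices of the vectors in the family |
| $I,J,K$ | nonempty subsets of $[k]=\{1,\dots,k\}$ |
| *short* | at most $(\log\log N)^{O(1)}$ |
| *moderate* | at most $\exp((\log\log N)^{O(1)})$ |
| $B$ | a moderate number, at least $1$, that may grow from line to line unless declared fixed |
| $\mathbf 1_X$ | multiplication by the indicator of $X$ |

A moderate number raised to a short power is moderate. Unmarked norms are Euclidean norms or the corresponding operator norms.

## B Proof of Theorem 1

We find a subfamily on which a regularized least-squares projection has moderate absolute row sums and a small diagonal. Each row of that projection then expresses one vector through the others.

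Lemma 8 is in the spirit of the small-set decomposition of Arora et al. (2010). The use of connected products in Lemma 11 is inspired by many-body scattering theory (Weinberg, 1964).

Keep $\lceil DN^\gamma\rceil\le N^2$ of the vectors. Write them as

$$a_x=\sum_{i=1}^kw_i(x)\,\mathbf e_{j_i(x)},\qquad |w_i(x)|\le1 .$$

Put $\rho=N^{-2}$, $\theta=\gamma2^{-k-2}$ and $\vartheta=\theta/6$.

### B.1 An expanding subfamily

**Lemma 8.** *There is a nonempty subfamily $S$ with partitions $\mathcal P_I$, whose parts we call $I$-cells, such that:*

- *(a) $\mathcal P_J$ refines $\mathcal P_I$ when $J\subset I$, and the $\{i\}$-cells are the level sets of $j_i$.*
- *(b) Every cell has at least $N^{\gamma/4}/B$ elements, and each function $w_i^2+\rho^2$ varies on $S$ by a factor of at most $4$.*
- *(c) Let $c$ be a $(J\cup K)$-cell with uniform probability $\mu$. If $A\subset c$ is a union of $J$-cells and $A'\subset c$ is a union of $K$-cells, then*

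$$\mu(A\cap A')\le B\,\big(\mu(A)\mu(A')\big)^{1/2+\vartheta}.\tag{2}$$

*Proof.* Dyadic pigeonholing gives the second part of (b), losing a factor $O(\log N)^k$ in size.

For a subset $U$ of what remains, join $x,y\in U$ when $j_i(x)=j_i(y)$ for some $i\in I$. Let $L_I(U)$ be the largest size of a connected component. Choose a nonempty $S_0$ maximizing $|U|\prod_IL_I(U)^{-\theta}$. Since $\prod_IL_I(U)^\theta\le N^{\gamma/2}$, we have $|S_0|\ge DN^{\gamma/3}$.

Take the components of $S_0$ as cells, and write $L_I=L_I(S_0)$. By maximality, every nonempty $U\subset S_0$ satisfies

$$|U|\le|S_0|\,(L_I(U)/L_I)^\theta.\tag{3}$$

Fix $J$ and $K$, put $I=J\cup K$, and let $n\le2L_I$ be a power of two. Consider a union $A$ of $J$-cells and a union $A'$ of $K$-cells. Call the pair *heavy* if

$$|A|,|A'|\le n,\qquad |A\cap A'|>B_0\,n\,(n/L_I)^\theta .$$

Take a maximal collection of heavy pairs whose first members are disjoint and whose second members are disjoint. Let $U$ be the union of their intersections. Points of different intersections are never joined, so $L_I(U)\le n$. By (3), the collection has at most $|S_0|/(B_0n)$ pairs.

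We now delete points in three stages.

1. Delete both members of all selected pairs, for all $J,K,n$. With $B_0$ a large multiple of $\log N$, this removes at most $|S_0|/4$ points.
2. Delete the $\{i\}$-cells of original size below $N^{\gamma/4}$. This removes at most $kDN^{\gamma/4}\le|S_0|/4$ points.
3. Repeatedly delete what remains of any cell retaining less than a fraction $2^{-k-2}$ of its original points. This removes at most $|S_0|/4$ points.

The remainder $S$, with the restricted partitions, satisfies (a) and (b).

For (c), replace $A$ and $A'$ by the corresponding unions of original cells. This enlarges them by a factor of at most $2^{k+2}$. By maximality of the collections, the resulting pair is not heavy for any $n$. Take the least power of two $n$ bounding both sizes, and use $|c|\le L_I$. Writing $a\le a'$ for the two numbers $\mu(A),\mu(A')$, we get

$$\mu(A\cap A')\le\min\{a,\;B\,a'^{\,1+\theta}\}\le B\,(aa')^{\frac{1+\theta}{2+\theta}} .$$

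The last exponent is at least $1/2+\vartheta$. ∎

### B.2 Deleting points

Call $U\subset S$ *$\delta$-clean* if every cell either misses $U$ or has at most a fraction $\delta$ of its points outside $U$. Cells that miss $U$ are *dead*, and the others are *live*. For $\delta\le1/2$, a nonempty $\delta$-clean set inherits (a)–(c), with $B$ multiplied by a constant.

**Lemma 9.** *Let $S$ satisfy (a)–(c), and let $\delta\le 1/2$ with $1/\delta$ moderate. There is an inclusion-preserving map $X\mapsto\overline X\supset X$ on subsets of $S$ such that $S\setminus\overline X$ is $\delta$-clean and $|\overline X|\le B|X|$.*

*Proof.* Let $B_1$ be the constant in (2). Set $\beta_0=1$ and, for $1\le n\le k$,

$$\delta_n=\min\{\delta,(B_1\beta_{n-1})^{-1/\vartheta}\},\qquad \beta_n=2^{k+1}\beta_{n-1}/\delta_n .$$

Call a set *closed* if it contains every $J$-cell in which its density exceeds $\delta_{|J|}$. Intersections of closed sets are closed. Let $\overline X$ be the smallest closed superset of $X$.

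Build $\overline X$ by adding offending cells one at a time, always with $|J|$ as large as possible. Let $b_J$ be the total size of the added $J$-cells. When such a cell is added, more than a fraction $\delta_{|J|}$ of it is already covered. This coverage comes from $X$, from $K$-cells with $K\subsetneq J$, or from $K$-cells with $K$ incomparable to $J$.

In the last case, fix a $(J\cup K)$-cell $c$. When the last $J$-cell inside $c$ was added, $c$ was neither fully covered nor offending. Hence the $K$-cells added before then have density at most $\delta_{|J\cup K|}$ in $c$. Applying (2), and then Cauchy–Schwarz over $c$, gives

$$\delta_{|J|}b_J\le|X|+\sum_{K\subsetneq J}b_K+B_1\sum_{K\text{ incomparable to }J}\delta_{|J\cup K|}^{\vartheta}\sqrt{b_Jb_K}.$$

Choose $J$ attaining $t=\max_Jb_J/\beta_{|J|}$. For incomparable $K$ we have $\sqrt{b_Jb_K}\le t\beta_{|J\cup K|-1}$, so such a $K$ contributes at most $t$. Therefore

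$$2^{k+1}\beta_{|J|-1}t\le|X|+2^k\beta_{|J|-1}t .$$

Thus $t\le2^{-k}|X|$, and $|\overline X|\le(1+\beta_k)|X|$. ∎

### B.3 Frames

We work with real functions on $\Omega=S\times\{0,\dots,k\}$. Subsets and partitions of $S$ are lifted to $\Omega$. We write $|g(x)|$ for the Euclidean norm of $g(x,\cdot)$.

For an $\{i\}$-cell $c$, define $v_{i,c}$ by

$$v_{i,c}(x,0)=w_i(x),\qquad v_{i,c}(x,i)=\rho\qquad(x\in c),$$

and by zero elsewhere. Let $V_I$ be the span of all $v_{i,c}$ with $i\in I$. It is an orthogonal sum over the $I$-cells. Passing to a subset of $S$ restricts these spaces.

**Definition 2.** Let $\mathcal D$ contain all singletons of $[k]$ and be closed under taking nonempty subsets. A *$\mathcal D$-frame with constant $B$* assigns to each $K\in\mathcal D$ and each $K$-cell $c$ a subspace $\mathcal E_{K,c}\subset V_K$ of functions supported on $c$, with $\mathcal E_{\{i\},c}=\mathbb Rv_{i,c}$. We require:

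- (F1) $|e(x)|^2\le B\|e\|^2/|c|$ for all $e\in\mathcal E_{K,c}$ and all $x$.
- (F2) For $I\in\mathcal D$, every $g\in V_I$ can be written as $\sum_{K\subset I}e_K$, with $e_K\in\bigoplus_c\mathcal E_{K,c}$ and $\sum_K\|e_K\|^2\le B\|g\|^2$.

By (b), the singletons form a frame with constant $4$. If $U$ is $\delta$-clean and each $e_K$ vanishes on the dead $K$-cells, then (F1) gives

$$\Big\|\mathbf 1_{S\setminus U}\sum_Ke_K\Big\|^2\le2^kB\delta\sum_K\|e_K\|^2.\tag{4}$$

**Lemma 10.** *If $2^kB^2\delta\le1/2$, a frame with constant $B$ restricts to a frame with constant $2B$ on any nonempty $\delta$-clean set $U$.*

*Proof.* On a live cell, restriction keeps at least half of $\|e\|^2$. This gives (F1).

For (F2), take $g'$ in the restricted space, and let $g\in V_I$ be its extension of least norm. Decompose $g$ by (F2) and discard the components on dead cells. The result is another extension of $g'$. Minimality and (4) give $\|g\|^2\le\|g'\|^2+\|g\|^2/2$. The restricted decomposition therefore has constant $2B$. ∎

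### B.4 Projections

Let $\Pi_I$ be the orthogonal projection onto $V_I$.

**Lemma 11.** *Let $S$ satisfy (a)–(c) and carry a $\mathcal D$-frame with moderate constant.*

*(i) For $I\in\mathcal D$, the norm $\|\Pi_I\|_{\infty\to\infty}$ is moderate.*

*(ii) Let $|I|\ge2$, suppose that all nonempty proper subsets of $I$ are in $\mathcal D$, and let $c$ be an $I$-cell. Form the external orthogonal sum*

$$\mathcal H_c=\bigoplus_{K\subsetneq I,\;c'\subset c}\mathcal E_{K,c'} .$$

*Then the surjective summation map $\sigma:\mathcal H_c\to V_I|_c$ has at most $B$ singular values in $(0,1/B)$.*

*Proof.* Let $E_J$ average over $J$-cells in $\Omega$. Define

$$C_I=\sum_{J\subset I}(-1)^{|I\setminus J|}\Pi_J,\qquad\text{so that}\qquad \Pi_I=\sum_{J\subset I}C_J .$$

The matrix $C_I$ is symmetric and block diagonal over $I$-cells. It has range in $V_I$ and norm at most $2^k$.

We prove (i) and (ii) by induction on $|I|$, together with the following claim for $I\in\mathcal D$:

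$$|C_I^{\,p}|\le B\,E_I\quad\text{entrywise, for some short power of two }p.\tag{5}$$

For singletons, (i) and (5) follow from (b). Now let $|I|\ge2$. By squaring, we may assume that one $p$ works for all proper subsets of $I$. We work inside one $I$-cell, with $L^q$ norms taken for its uniform probability $\mu$.

*Step 1: connected products improve integrability.* Call $C_JC_K$ *connected* if $J,K\subsetneq I$ and $J\cup K=I$. Fix such a pair.

Let $A$ be a union of $J$-cells. Let $f$ be supported on $A$ and constant on $J$-cells, and let $g$ be constant on $K$-cells, both of unit $L^2$ norm. Applying (2) to their level sets,

$$\int|fg|\,d\mu\le B\mu(A)^\vartheta\int_0^\infty\!\mu(|f|>t)^{1/2}dt\int_0^\infty\!\mu(|g|>t)^{1/2}dt .$$

Each integral on the right is at most $\int_0^N\min(1,1/t)\,dt=1+\log N$. Hence

$$\|E_J\mathbf 1_AE_K\|\le B\mu(A)^\vartheta.\tag{6}$$

For any matrix $Y$ and symmetric $C$, we have $\|YC\|^2\le\|Y\|\,\|YC^2\|$. Iterating,

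$$\|YC\|\le\|Y\|^{1-1/p}\|YC^p\|^{1/p}.\tag{7}$$

Now let $X$ be any nonempty subset of the lifted cell. Let $A$ be the union of the $J$-cells in which $X$ has density above $\mu(X)^{1/2}$. Then $\mu(A)\le\mu(X)^{1/2}$ and $\|\mathbf 1_{X\setminus A}E_J\|\le\mu(X)^{1/4}$. By (5) and (7),

$$\|\mathbf 1_{X\setminus A}C_JC_K\|\le B\mu(X)^{1/(4p)} .$$

The operator $\mathbf 1_A$ commutes with $C_J$. Applying (7) on both sides, and then (5) and (6),

$$\|\mathbf 1_AC_JC_K\|=\|C_J\mathbf 1_AC_K\|\le4^k\|C_J^p\mathbf 1_AC_K^p\|^{1/p^2}\le B\mu(X)^{\vartheta/(2p^2)} .$$

Thus $\|\mathbf 1_XC_JC_K\|\le B\mu(X)^\eta$, where $\eta=\vartheta/(2p^2)$.

Take $X=\{|C_JC_Kf|>t\}$ with $\|f\|_{L^2}=1$. We get $\mu(X)\le(B/t)^q$ for $q=2/(1-2\eta)$. Nonempty sets have measure at least $1/|\Omega|$, so integrating this tail costs only a logarithm. Hence $C_JC_K$ has moderate norm from $L^2$ to $L^q$.

By (i) for proper subsets, it also has moderate norm on $L^\infty$. The Riesz–Thorin theorem then gives a moderate norm from $L^r$ to $L^{rq/2}$, uniformly in $r\ge2$. Choose a short power of two $n$ with $(q/2)^n\ge\log|\Omega|$. For $r\ge\log|\Omega|$, the $L^r$ and $L^\infty$ norms differ by a factor of at most $e$. We conclude that

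$$\text{every composition of $n$ connected products has moderate norm }L^2\to L^\infty.\tag{8}$$

*Step 2: an algebraic identity.* Fix $J\subsetneq I$. Let $Z_R$ be the sum of $C_KC_{K'}$ over all pairs with $K'\subset J$ and $K\cup K'=R$. With $\Pi_\emptyset=0$, every $R'\subset I$ satisfies

$$\sum_{R\subset R'}Z_R=\Pi_{R'}\Pi_{R'\cap J}=\Pi_{R'\cap J}=\sum_{R\subset R'\cap J}C_R .$$

Möbius inversion gives $Z_I=0$. Separating the terms with $K=I$,

$$C_I\Pi_J=-\sum_{K\subsetneq I}\ \sum_{K'\subset J,\ K\cup K'=I}C_KC_{K'}.\tag{9}$$

Define an operator $\mathcal K$ on the external sum $\bigoplus_{J\subsetneq I}V_J$ as follows. Its block from $V_J$ to $V_K$ is minus the inner sum in (9). Let $\Sigma$ be the summation map from this space onto $V_I$. Then (9) says that

$$C_I\Sigma=\Sigma\mathcal K.$$

By (8), all blocks of $\mathcal K^n$ have moderate norm from $L^2$ to $L^\infty$. In particular, $\mathcal K^n$ has moderate Hilbert–Schmidt norm.

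*Step 3: proof of (ii).* Since $\Sigma$ is onto, $C_I|_{V_I}$ is a quotient of $\mathcal K$. Its eigenvalues therefore occur, with multiplicity, among those of $\mathcal K$. Schur's inequality $\sum_i|\lambda_i(\mathcal K^n)|^2\le\|\mathcal K^n\|_{\rm HS}^2$ shows that only moderately many of them exceed $1/2$ in absolute value.

Put $G=\Pi_I-C_I$, which is a signed sum of the $\Pi_J$ with $J\subsetneq I$. On $V_I$, it equals $\mathrm{Id}-C_I$. Hence every $g$ in the span of the remaining eigenvectors is $Gf$ for some $f$ with $\|f\|\le2\|g\|$. Applying (F2) to each $\Pi_Jf$ gives a $\sigma$-preimage of $g$ of norm at most $B\|g\|$.

The pseudoinverse of $\sigma$ thus has moderate norm on a subspace of moderate codimension. The min–max principle gives (ii).

*Step 4: proof of (5) and (i).* Suppose $I\in\mathcal D$, and decompose $g\in V_I$ by (F2). Then

$$C_I^ng=\Sigma\mathcal K^n(e_K)_{K\subsetneq I}+(\mathrm{Id}-G)^ne_I .$$

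The first term has supremum at most $B\|g\|_{L^2}$ by Step 2. So does the second, by (F1) and because $\|G\|_{\infty\to\infty}$ is moderate.

As $C_I$ vanishes on $V_I^\perp$, the operator $C_I^n$ has moderate norm from $L^2$ to $L^\infty$. Cauchy–Schwarz on its rows gives (5) with exponent $2n$. Finally,

$$\Pi_I=\mathrm{Id}-(\mathrm{Id}-G)^n+C_I^n,$$

as one checks separately on $V_I$ and on $V_I^\perp$. This proves (i). ∎

### B.5 Extending a frame

We would like to add the few exceptional directions of Lemma 11(ii) to the frame. They may violate (F1), and deleting the offending points creates new exceptional directions. The next lemma shows that this process stops before all points are gone.

**Lemma 12.** *In the setting of Lemma 11(ii), with $I\notin\mathcal D$, some nonempty $1/2$-clean subset of $S$ carries a $(\mathcal D\cup\{I\})$-frame with moderate constant.*

*Proof.* Fix $B$ large enough for both the frame and Lemma 11(ii). For an $I$-cell $c$ and $U\subset S$, let $\sigma_U=\mathbf 1_U\sigma$. Its domain $\mathcal H_c$ keeps its original norm.

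Let $P$ be the projection onto the right singular vectors of $\sigma$ with singular values in $(0,1/B)$. Then $\operatorname{tr}P\le B$.

The nonzero singular values of $\sigma_U$ lie in $[\rho',2^{k/2}]$, where $\rho'=\rho/(2N)$. To see the lower bound, write $g$ in the range as a combination of those $v_{i,c'}$ that meet $U$, with coefficient vector $F$. The entries equal to $\rho$ give $\|g\|\ge\rho\|F\|$. The corresponding preimage has norm at most $2N\|F\|$.

Set

$$\Phi(U)=\log(\sigma_U^*\sigma_U+\rho'^2\,\mathrm{Id}).$$

The logarithm is operator monotone, so $\Phi$ decreases when $U$ shrinks. Its spectrum stays in a fixed interval of length $\Gamma=O(\log N)$, with $\Gamma\ge1$. Define $\lambda$ and $\delta$ by

$$256B^3\Gamma\lambda^2=1,\qquad 2^kB^2\delta=\lambda^2/16 .$$

*Certificates.* For a $\delta$-clean set $U$, the *certificate* of $c$ at $U$ is the span of the left singular vectors of $\sigma_U$ with singular values in $(0,\lambda)$.

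Let $f$ be a unit vector in the span of the corresponding right singular vectors. It is orthogonal to $\ker\sigma_U$. Hence it is orthogonal to $\ker\sigma$ and has no components on dead cells. By (4), $\|\sigma f\|^2\le2\lambda^2$, and so

$$\|f-Pf\|^2\le2B^2\lambda^2=\frac1{128B\Gamma}.\tag{10}$$

In particular, $P$ is injective on this span, and a certificate has dimension at most $B$.

A certificate made at $U_1$ is *fresh* at $U\subset U_1$ if all its elements satisfy $\|\mathbf 1_{U_1\setminus U}e\|\le\|e\|/4$.

*The process.* Start with $X=\emptyset$, and always keep $U=S\setminus\overline X$, using Lemma 9. While some live $I$-cell $c$ has no fresh certificate:

1. Make a new certificate for $c$ at $U$, with orthonormal basis $(e_i)$.
2. Add to $X$ all points with $\sum_i|e_i(x)|^2>R/|c|$.

The threshold $R$ is chosen below. Each certificate adds at most $B|c|/R$ points to $X$.

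*Each cell needs few certificates.* Let consecutive certificates of $c$ be made at $U_1\supset U_2$. The first is not fresh at $U_2$. Therefore one of its at most $B$ unit singular vectors has squared norm at least $1/(16B)$ on $U_1\setminus U_2$. Let $f$ be the corresponding right singular vector and $t\ge\rho'$ its singular value.

Put $\Delta=\Phi(U_1)-\Phi(U_2)$, so that $0\preceq\Delta\preceq\Gamma\,\mathrm{Id}$. Jensen's inequality gives

$$\langle f,\Delta f\rangle\ge\log\frac{t^2+\rho'^2}{(1-\frac1{16B})t^2+\rho'^2}\ge\frac1{32B}.$$

Together with (10), this yields

$$\|\Delta^{1/2}Pf\|\ge(32B)^{-1/2}-(128B)^{-1/2}=(128B)^{-1/2}.$$

So $\operatorname{tr}(P\Phi)$ drops by at least $1/(128B)$. Its total drop is at most $B\Gamma$. Each cell therefore receives at most $1+128B^2\Gamma$ certificates.

The process stops with $|X|\le(1+128B^2\Gamma)B|S|/R$. By Lemma 9, a moderate choice of $R$ leaves the final set $U$ nonempty.

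*The final frame.* By Lemma 10, the old frame restricts to $U$. For a live $I$-cell $c$, let $\mathcal E_{I,c}$ be the restriction of its fresh certificate, made at $U_1$. Freshness and the deletion rule give (F1) with constant $2R$.

For (F2), take $g'\in V_I|_{U\cap c}$, and let $g$ be its extension of least norm in $V_I|_{U_1\cap c}$. The singular value decomposition gives

$$g=\sigma_{U_1}f+e,\qquad \|f\|\le\|g\|/\lambda,\qquad\|e\|\le\|g\|,$$

with $e$ in the certificate. Discard the components of $f$ on cells that miss $U$. The result is again an extension of $g'$. By (4) and freshness, its norm on $U_1\setminus U$ is at most $\|g\|/4+\|g\|/4$.

Minimality gives $\|g\|^2\le\|g'\|^2+\|g\|^2/4$. Restricting the decomposition to $U$ proves (F2) with a moderate constant. ∎

### B.6 End of the proof

Start from Lemma 8 and the singleton frame. Apply Lemma 12 to the remaining sets $I$ in order of size, each time renaming the surviving set $S$. After fewer than $2^k$ applications, a nonempty $S$ satisfies (a)–(c) and has a frame for all $I$.

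Put $\Pi=\Pi_{[k]}$. By Lemma 11(i), its absolute row sums are moderate. By (F1), (F2) and (b), every $g\in V_{[k]}$ satisfies $|g(x)|^2\le BN^{-\gamma/4}\|g\|^2$. Hence all diagonal entries of $\Pi$ are at most $1/2$ for large $N$.

For $F\in\mathbb R^D$, the function given by $g(x,0)=\langle a_x,F\rangle$ and $g(x,i)=\rho F_{j_i(x)}$ belongs to $V_{[k]}$. Evaluate $g=\Pi g$ at $\omega=(x,0)$. Since $F$ is arbitrary,

$$(1-\Pi_{\omega\omega})\,a_x=\sum_{y\ne x}\Pi_{\omega,(y,0)}\,a_y+\rho\sum_{y}\sum_{i\ge1}\Pi_{\omega,(y,i)}\,\mathbf e_{j_i(y)} .$$

Thus every $a_x$ with $x\in S$ is $(\kappa,\kappa\rho)$-spanned by the others, where $\kappa=2\|\Pi\|_{\infty\to\infty}$ is moderate. For large $N$ we have $\kappa\rho\le1/N$. ∎

## C Missing proofs

### C.1 Proof of Theorem 2

Substitute $z_i=\cos\pi t_i$ for Legendre features and $z_i=2t_i-1$ for Fourier features, with $t\in[0,1]^d$. Then $\varphi_n$ becomes a trigonometric polynomial with frequencies at most $\pi(n+1)$, bounded by $\sqrt{2(n+1)}$.

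Let $q=\lceil4d/\gamma\rceil$ and $P=\lceil T^{1/q}\rceil$. Since $\Lambda$ is a lower set, every $\nu\in\Lambda$ satisfies $\prod_i(\nu_i+1)\le|\Lambda|\le T$. Give $\nu$ the *type*

$$\tau_i=\lceil\log_P(\nu_i+1)\rceil\in\{0,\dots,q\}.$$

For each type that occurs, divide axis $i$ into $P^{\tau_i+1}$ equal intervals. This gives at most $P^{2d}|\Lambda|$ boxes. Rescale each box to $[0,1]^d$.

By Bernstein's inequality, a feature of that type has derivatives of order $j$ bounded by $2^{d/2}\sqrt T(\pi/P)^j$ in the rescaled variables. Its Taylor polynomial of degree $4q-1$ therefore has coefficients $O(\sqrt T)$ and error $O(T^{-7/2})$.

Let $\psi$ list, for every type and box, the local monomials of degree below $4q$, extended by zero. It has entries in $[0,1]$ and sparsity at most $k=(q+1)^d(4q)^d$. Its dimension is at most $kP^{2d}|\Lambda|=O(T^{\gamma/2}|\Lambda|)$. The matrix $M$ of Taylor coefficients satisfies

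$$\|M\|_{1\to1}=O(T^{3/2}),\qquad \sup_z\|\boldsymbol\varphi_\Lambda(z)-M\psi(z)\|_1=O(T^{-5/2}).$$

Apply Theorem 1 to $\psi$ with $N=T^4$ and exponent $\gamma/16$. Its $(\kappa,T^{-4})$-length is at most $|\Lambda|T^\gamma$ for large $T$. Coefficients that span $\psi(z)$ also span $\boldsymbol\varphi_\Lambda(z)$, with error $O(\kappa T^{-5/2})\le1/T$. ∎

### C.2 Proof of Lemma 3

Jackson's theorem provides linear integral operators $\mathcal J_j$ into univariate polynomials of degree below $2^j$, with $\|f-\mathcal J_jf\|_\infty\le C_s2^{-js}\|f\|_{\mathcal C^s}$. Put $\mathcal J_{-1}=0$.

Apply $\mathcal J_{j_i}-\mathcal J_{j_i-1}$ in variable $i$, for each $i$, and call the result $f_j$. Each operator commutes with differentiation in the other variables. Therefore $\|f_j\|_\infty\le C_{s,d}2^{-s|j|_1}\|f\|_{\rm mix}$, and $f=\sum_jf_j$ uniformly.

The terms with $|j|_1\le n$ lie in the span of $\boldsymbol\varphi_{\Lambda_n}$. The others sum to $O(n^{d-1}2^{-sn})\|f\|_{\rm mix}$. ∎

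### C.3 Proof of Theorem 4

If $z$ is spanned with coefficients $c$, the hypotheses give

$$\Big|Q_h^*(z)-\sum_yc_yQ_h^*(y)\Big|\le(\kappa+2)\varepsilon\le3\kappa\varepsilon.\tag{11}$$

*Concentration.* Attach to each pool item the ideal label $Y^*=r_h+V_{h+1}^*(u_{h+1})$. Define $X_j^*$ like $X_j$, with $Y^*$ in place of $Y$.

The index $h_t$ drawn in episode $t$ is independent of that episode's trajectory. Everything that follows the choice of $z_{t,h_t}$ affects later episodes only through a sealed label. This is where we use that the initial states are fixed in advance. We may therefore generate that continuation only when the label is opened, using the anchors of episode $t$.

Consequently, given the information exposed before an attempt at $z$, the $X_j^*$ are independent. They are $O(\kappa H)$-subgaussian, and by (11) their means are within $3\kappa\varepsilon$ of $Q_h^*(z)$. There are at most $T$ attempts. For $C_0$ large enough, with probability at least $1-1/T$ all of them satisfy

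$$\Big|4^{-\ell}\sum_jX_j^*-Q_h^*(z)\Big|\le\kappa\alpha_{H+1}2^{-\ell}+3\kappa\varepsilon.\tag{12}$$

*Accuracy.* Write $\varepsilon_\ell=2^{-\ell}+\varepsilon$. On the event (12), we show by backward induction on $h$ that every output of `Select`$(h,u)$ satisfies

$$V_h^*(u)-Q_h^*(u,x)\le17\alpha_h\varepsilon_\ell,\qquad |\widehat V-V_h^*(u)|\le20\alpha_h\varepsilon_\ell.\tag{13}$$

The induction hypothesis gives $|X_j-X_j^*|\le20\kappa\alpha_{h+1}(W_j+\varepsilon)$. For $h=H$, this difference is zero. By (12) and the acceptance test, every anchor of level $\ell$ has error at most $44\kappa\alpha_{h+1}\varepsilon_\ell$. By (11), every value $\widehat Q$ computed at level $\ell$ has error at most $\alpha_h\varepsilon_\ell$.

Consider a level $j$ with $2^{-j}\ge\varepsilon$. The error there is at most $2\alpha_h2^{-j}$. So the best candidate survives, and every survivor is within $8\alpha_h2^{-j}$ of it.

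Take the largest such $j<\ell$. If there is none, take $j=0$, for which the last bound is trivial. In either case $2^{-j}\le2\varepsilon_\ell$. Adding the gap $\varepsilon$ of the best candidate proves the first part of (13).

The returned value was computed at level $\ell-1$, with error at most $2\alpha_h\varepsilon_\ell$. This proves the second part, which is trivial when $\ell=1$.

*Counting.* For $\ell<L$, let $N_{h,\ell}$ count the episodes with $h_t=h$ and $\ell_{t,h}=\ell$. Let $F_{h,\ell}$ count the failed attempts among them.

No anchor is spanned by the earlier anchors. So there are at most $m$ anchors and at most $m+F_{h,\ell}$ attempts.

Among the items left in a pool at the end, none is spanned by its predecessors, so there are at most $m$ of them. Each attempt removes at most one item per pool. Adding insertions and attempts,

$$N_{h,\ell}\le4^\ell(3m+2F_{h,\ell}).\tag{14}$$

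We have $F_{H,\ell}=0$. For $h<H$, a failed attempt has $\sum_jW_j>2^{\ell+1}$. The terms with $W_j\le2^{-\ell}$ contribute at most $2^\ell$. Each label is opened at most once, so

$$2^\ell F_{h,\ell}\le\sum_{j<\ell}2^{-j}\,\#\{t:h_t=h,\ \ell_{t,h+1}=j\}.$$

Since $h_t$ is uniform and independent of the trajectory, the last count has expectation $\mathbb EN_{h+1,j}$.

Suppose $\mathbb EN_{h+1,j}\le b\,m4^j$ for all $j<L$. Then $\mathbb EF_{h,\ell}\le bm$, and (14) gives $\mathbb EN_{h,\ell}\le(3+2b)m4^\ell$. By backward induction, $\mathbb EN_{h,\ell}\le3\cdot2^Hm4^\ell$. Therefore

$$\mathbb E\,\#\{t:\ell_{t,h}=\ell\}\le3H2^Hm4^\ell .$$

This also holds for $\ell=L$, because $4^L\ge T$. By Cauchy–Schwarz,

$$\mathbb E\sum_t2^{-\ell_{t,h}}\le\sqrt{3H2^HmLT}.$$

The failure of (12) costs at most $H$ in expectation. Combining this with (13),

$$R_T\le17H\alpha_1\Big(\sqrt{3H2^HmLT}+\varepsilon T\Big)+H,$$

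which has the stated form. ∎

### C.4 Proofs of Theorems 5–7

Since $R_T\le HT$, we may assume that $T$ is large and that the feature dimension is at most $T$. For fixed $H$, the prefactor in Theorem 4 is $T^{o(1)}$ in each case below.

**Theorem 5.** Apply Theorem 1 with $N=T^{b+1}$ and exponent $\gamma/(b+1)$. Then use Theorem 4 with $m=DT^\gamma$, error $\varepsilon+1/T$, and all actions as candidates. ∎

**Theorem 6.** Let $E=\max_h\operatorname{err}_\Lambda(Q_h^*)$. A best approximant of $Q_h^*$ is bounded by $2H$. By Parseval's identity, its coefficients satisfy $\|\theta_h\|_\infty\le2H$.

Its Lipschitz constant is thus polynomial in $T$. An action grid of mesh $T^{-O(1)}$ therefore contains an action of gap at most $2E+1/T$ in every state. Apply Theorems 2 and 4 with these candidates and $\varepsilon=2E+2H/T$. ∎

**Theorem 7.** The upper bound follows from Theorem 6 and Lemma 3 with $n=\lceil(\log_2T)/(2s+1)\rceil$.

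The lower bound is the usual bump construction. Split the first action coordinate into $M=\lceil T^{1/(2s+1)}\rceil\ge4$ equal intervals. In instance $i$, the mean reward at step one is a smooth nonnegative bump of height $cM^{-s}$ supported on interval $i$. All other mean rewards are zero, the state never changes, and the noise is standard Gaussian. For small $c=c(s)\le1/2$, all mixed norms are at most $1$.

Under identically zero mean rewards, some interval $i$ is played at step one at most $T/M$ times in expectation. The Kullback–Leibler divergence from this instance to instance $i$ is at most $c^2TM^{-2s-1}/2\le c^2/2$.

By Pinsker's inequality, the expected number of plays of that interval under instance $i$ is at most $T/M+cT/2\le T/2$. The regret on instance $i$ is therefore at least $cM^{-s}T/2=\Omega\big(T^{\frac{s+1}{2s+1}}\big)$. ∎
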